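# Acquiring a Moving Target under Measurement Dependent Noise: A Phase Transition in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target performs a random walk on a $d$-dimensional grid of $M$ locations. An agent adaptively probes sets of locations and observes an indicator of the target in Gaussian noise whose variance is proportional to the size of the set. A stationary target can be acquired in time linear in $M$. We show that the cost of motion is governed by the dimension and by the product $\beta$ of the hop rate and the noise per location. On the line, motion costs nothing to first order, for every $\beta$. In dimension three and higher, every $\beta>0$ raises the optimal time to a strictly larger power of $M$. In the plane there is a phase transition: the optimal time is linear for small $\beta$ and is $M^{1+\Theta(\beta)}$ for large $\beta$. The same classification holds for tracking. When the resolution is refined around a diffusing target, the line and the higher dimensions exchange roles, and the planar transition persists. For a target that hops to uniformly random locations we find the optimal time exactly.

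## I. Introduction

Let a search region of volume $B$ be divided into $M=B/\delta$ locations of volume $\delta$, and let $W_t$ be the location of a target at time $t$. An agent who probes the set $S_t$ observes

$$dY_t=\mathbf 1\{W_t\in S_t\}\,dt+\sqrt{|S_t|\,\delta\sigma^2}\;dZ_t, \tag{1}$$

where $Z$ is a standard Brownian motion. If the target is stationary and $S_t$ is held fixed for one unit of time, this is the measurement studied by Lalitha, Ronquillo and Javidi [1]. Every probed location adds noise, so an adaptive agent gains by narrowing its probe as it learns. That gain relies on excluded locations staying excluded.

In this paper the target hops to each neighbouring location at rate $\lambda$. Motion and noise then reinforce each other: motion widens the uncertainty, a wider probe is noisier, and a noisier probe lets the target move further. Searching a box of side $r$ takes time of order $\delta\sigma^2r^d$, and the target leaves the box in time of order $r^2/\lambda$. The ratio of these times is $\beta r^{d-2}$, where

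$$\beta=\lambda\delta\sigma^2 .$$

In the plane, the agent and the target therefore compete on the same terms at every scale.

### A. Our Contributions

We classify the least expected time $T^*$ needed to name the current location with error probability $\epsilon$, in both asymptotic regimes of [1].

| | $B\to\infty$, fixed hop rate | $\delta\to0$, fixed diffusion constant |
|---|---|---|
| $d=1$ | $T^*\sim 2(1-\epsilon)B\sigma^2$ | $T^*\ge e^{c/\delta}$ |
| $d=2$, small $\beta$ | $\Theta(B)$ | $\Theta(1)$ |
| $d=2$, large $\beta$ | $B^{1+\Theta(\beta)}$ | $\delta^{-\Theta(\beta)}$ |
| $d\ge3$ | $\Omega(B^{1+\theta})$, $\theta>0$ | $\Theta(1)$ |

The lower bounds hold for all adaptive strategies, even with real-valued measurement vectors. The main one is the planar converse. It shows that a negative Sobolev norm of the posterior is dissipated by motion faster than any measurement can build it up. We also classify when the target can be tracked, and extend the results to noise variance $|S|^\gamma$, for which the critical dimension is $2/\gamma$.

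Search for a stationary target under measurement dependent noise is treated in [1]–[3]. The related problem of scanning Brownian channels goes back to Posner and Rumsey [4] and Zigangirov [5]. Whether following the leader is optimal from a uniform prior was left open in [6] and recently settled in [7]. Bounds for real-valued measurements appear in [8], [9].

For moving targets, [2] and [10] consider constant or piecewise constant velocity, where the motion has finitely many unknown parameters. Algorithms for random motion are given in [11], [12]. Castro and Tánczos [13] study detection of a randomly resampled support by single-coordinate measurements. We know of no earlier critical dimension or phase transition for this search problem.

Several of our tools are borrowed. The strategy combines backtracking from noisy binary search [14] with zooming from quantized control [15]. Lemma 2 uses the argument behind the reverse Hölder inequality for BMO martingales [16]. Lemma 3 is related to the second moment method for directed polymers [17], but here the agent designs the disorder while watching the solution, so the moment equations do not close.

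### B. Applications

**Example 1 (Beam alignment with a planar array).** Directions form a two-dimensional region, and beamforming gain is inversely proportional to the area covered. If the direction diffuses with constant $D$, then $\beta=D\sigma^2$, whatever the beamwidth $\delta$. In this idealized model, for small $D\sigma^2$ any beamwidth is reached in bounded time. For large $D\sigma^2$, the time grows polynomially as the beam narrows.

**Example 2 (Spectrum sensing).** A vacancy that drifts between adjacent subbands is asymptotically as easy to find as a fixed one. A vacancy that jumps to arbitrary subbands takes time of order $M^{1+2\beta}$.

*Notations:* Norms $\|\cdot\|_\nu$ use counting measure, and $\nu'$ is the conjugate exponent. Distance $|x-y|$ and balls refer to the maximum norm. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and on the exponent $\gamma$ below.

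## II. Problem Setup

### A. Problem Formulation

The locations form the torus $(\mathbb Z/L\mathbb Z)^d$, with $L\ge3$ and $M=L^d$. The initial location $W_0$ is uniform, and the target jumps to each of its $2d$ neighbours at rate $\lambda$. The agent chooses the nonempty set $S_t$ as a progressively measurable function of past observations and private randomness. A strategy is *non-adaptive* if $S_t$ does not depend on the observations.

We allow $|S_t|$ in (1) to be replaced by $|S_t|^\gamma$, with $0<\gamma\le1$. The lemmas are stated for all such $\gamma$. Theorems 1–3 and 5 concern $\gamma=1$.

### B. Performance Criteria

**Definition 1 ($\epsilon$-Reliable Search Strategy).** Fix $\epsilon\in(0,1)$. A probing rule, a stopping time $\tau$ and an estimate $\hat W$ form an $\epsilon$-reliable strategy if $\mathsf P(\hat W\ne W_\tau)\le\epsilon$.

**Definition 2 (Acquisition Time and Exponent).** $T^*$ is the infimum of $\mathbb E\tau$ over $\epsilon$-reliable strategies. We write $t^*=\lambda T^*$ and

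$$\kappa(\beta)=\limsup_{L\to\infty}\frac{\ln t^*}{\ln M}.$$

**Definition 3 (Tracking Accuracy).** $\Pi^*$ is the supremum, over probing rules and causal estimates $\hat W_t$, of

$$\liminf_{T\to\infty}\frac1T\int_0^T\mathsf P(\hat W_t=W_t)\,dt .$$

## III. Preliminaries: The Posterior and the Random Walk

From now on time is measured in units of $1/\lambda$. After rescaling the output, the observation is

$$dY_t=s_t(W_t)\,dt+dZ_t,\qquad s_t=\frac{\mathbf 1_{S_t}}{\sqrt{\beta|S_t|^\gamma}} .$$

Thus $t^*$ depends only on $d,L,\gamma,\beta,\epsilon$. Lemmas 1–4 use only the constraint

$$\|s_t\|_{2/\gamma}^2\le1/\beta, \tag{2}$$

so they also cover real-valued measurement vectors.

Let $\Delta f(x)=\sum_{y\sim x}(f(y)-f(x))$. The posterior $\rho_t$ of $W_t$ satisfies the filtering equation [18, Ch. 9]

$$d\rho=\Delta\rho\,dt+\xi\,d\tilde Z,\qquad \xi=\rho\,(s-m),\qquad m=\langle\rho,s\rangle, \tag{3}$$

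where $\tilde Z$ is the innovation Brownian motion. We write $\phi=\rho-1/M$. Every $\epsilon$-reliable strategy has $\mathbb E\max_x\rho_\tau(x)\ge1-\epsilon$.

By Fourier expansion, the largest transition probability of the walk over time $t$ is

$$k_t=\Big(\frac1L\sum_{j=0}^{L-1}e^{-4t\sin^2(\pi j/L)}\Big)^d\le C\big(M^{-1}+(1+t)^{-d/2}\big). \tag{4}$$

Let $\mathcal G_t$ be generated by the walk and the observations up to time $t$, together with the private randomness. For a given $t_0$, let $\mathsf Q$ be the law under which the observations after $t_0$ are pure noise. On $\mathcal G_t$, for $t\ge t_0$,

$$\frac{d\mathsf P}{d\mathsf Q}=\Lambda_t=\exp\Big(\int_{t_0}^ts_u(W_u)\,dY_u-\frac12\int_{t_0}^ts_u(W_u)^2\,du\Big). \tag{5}$$

## IV. Main Results

**Theorem 1 (Growing search region).** *Fix $\lambda,\delta,\sigma^2,\epsilon$ and let $B\to\infty$. There are positive constants $\beta_0,\beta_1,c,A$, depending only on $d$, such that the following hold.*

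1. *If $d=1$, then $T^*=(2(1-\epsilon)+o(1))B\sigma^2$ for every $\beta$.*
2. *If $d=2$, then $T^*=\Theta(B)$ for $\beta\le\beta_0$, and $T^*=\Omega(B^{1+c\beta})$ for $\beta\ge\beta_1$. There is a critical value $\beta_c\in[\beta_0,\beta_1]$, independent of $\epsilon$, with $\kappa=1$ for $\beta<\beta_c$ and $\kappa>1$ for $\beta>\beta_c$.*
3. *If $d\ge3$, then $T^*=\Omega(B^{1+\theta})$ for every $\beta>0$, with $\theta=e^{-A/\beta}/8$.*

*Moreover, $\kappa\le1+8(2d+1)\beta$ always, and $\kappa\ge1+c\beta$ when $d\ge2$ and $\beta\ge\beta_1$.*

In the second regime we take $\lambda=D\delta^{-2/d}$, so that the walk approximates a diffusion with constant $D$. Then $\beta=D\sigma^2\delta^{1-2/d}$.

**Theorem 2 (Vanishing location size).** *Fix $B,D,\sigma^2,\epsilon$ and let $\delta\to0$.*

1. *If $d=1$, then $\ln T^*=\Omega(1/\delta)$ and $\ln T^*=O(\delta^{-1}\ln(1/\delta))$.*
2. *If $d=2$, then $\limsup \ln T^*/\ln(1/\delta)=\kappa(D\sigma^2)-1$. Also $T^*=\Theta(1)$ for $D\sigma^2\le\beta_0$, and $T^*=\Omega(\delta^{-cD\sigma^2})$ for $D\sigma^2\ge\beta_1$.*
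3. *If $d\ge3$, then $T^*=\Theta(1)$.*

**Theorem 3 (Tracking).** *Fix $\beta$ and let $L\to\infty$.*

1. *$\Pi^*$ stays bounded away from zero if $d=1$, or if $d=2$ and $\beta\le\beta_0$.*
2. *$\Pi^*=O(M^{-1/4})$ if $d=2$ and $\beta\ge\beta_1$, and $\Pi^*=O(M^{-\theta})$ if $d\ge3$.*
3. *Non-adaptive strategies have accuracy $O(M^{-1/4})$ for every $d$ and $\beta$.*

**Remark 1.** In Theorem 1, the agent in $d\ge3$ may be far faster than the target at the scale of one location. It must nevertheless collect evidence of order $\ln M$ before it can stop. Each time the evidence grows by one bit, the target has a fixed chance of escaping.

The theorems follow from the lemmas below. All proofs are in the Appendix.

### A. Converse: Adaptive Search Strategies

**Lemma 1.** *Uniformly in $\beta$, $\;t^*\ge(2(1-\epsilon)-o(1))\beta M^\gamma$ as $M\to\infty$.*

**Lemma 2.** *Let $\gamma d>2$. There is $A=A(d,\gamma)$ such that, with $\theta=e^{-A/\beta}/8$,*

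$$t^*\ge M^\gamma\big(c(1-\epsilon)M^\theta-2\big),\qquad \Pi^*\le CM^{-\theta}.$$

**Lemma 3.** *Let $\gamma d\ge2$. There is $\beta_1=\beta_1(d,\gamma)$ such that, for $\beta\ge\beta_1$, $q=1+\beta/\beta_1$ and $M>1/(1-\epsilon)$,*

$$t^*\ge\frac2q\Big(\frac{1-\epsilon-1/M}{(4d)^{1/4}}\Big)^qM^{\gamma+(2-\gamma)q/4},\qquad \Pi^*\le CM^{-(2-\gamma)/4}.$$

**Lemma 4.** *Let $d=1$. There is $c_\epsilon>0$ such that $t^*\ge e^{c_\epsilon\beta}$ whenever $\beta,M\ge1/c_\epsilon$.*

### B. Achievability: Zooming and Confirmation

*1) First Stage (Zooming).* The agent keeps a centre $x$ and a radius $r\ge r_0$, where $r$ and $r_0$ are powers of two. Put $N=33^d$, and let $a$ be the constant of Lemma 5. One *step* is as follows.

- Form the grid of points $x+gj$, where $j\in\mathbb Z^d$, $g=\max(1,r/8)$ and $\|gj\|_\infty\le2r$. It has at most $N$ points.
- For each grid point $y$, probe the ball of radius $r/4$ around $y$ for time $h=a\beta r^{\gamma d}$. Call $y$ *positive* if the time average of indicator plus noise exceeds $1/2$. Idle if needed, so that the step lasts $Nh$.
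- If some point is positive, move to $(y,\max(r/2,r_0))$ for the first such $y$. Otherwise move to $(x,2r)$.

Progress is measured by

$$V=\max\big(r^4,\ |W-x|^8/r^4\big).$$

Note that $V\ge\max(r,|W-x|)^4$.

**Lemma 5.** *There are $a,\beta_0>0$, depending only on $d$, with the following property. Call $r$ admissible if $\beta r^{\gamma d-2}\le\beta_0$. A step started at time $t$ from an admissible radius changes $V$ to $V'$ with*

$$\mathbb E[V'\mid\mathcal G_t]\le V/4+r_0^4 .$$

**Lemma 6.** *Let $r_0\le r_1$ be admissible powers of two. There is a procedure, called a descent from $(x,r_1)$, that lasts at most $C\beta r_1^{\gamma d}$ and returns a guess. If $|W-x|\le r_1$ at its start, the guess is the current location with conditional probability at least $\frac12(5r_0)^{-d}$.*

*2) Second Stage (Confirmation).* The agent probes the guessed location alone for a short time, and accepts the guess only if the output is very large.

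**Lemma 7.** *For $p,\eta\in(0,1)$ there is a test of duration at most 1, and a number $p_*>0$ depending only on $p,\eta,d,\max(\beta,1)$, with the following property. If the guess is correct with probability at least $p$, then the test accepts and the guess is correct at its end with probability at least $p_*$. The test accepts a guess that is wrong at its end with probability at most $\eta p_*$.*

*In particular, taking $\eta=\epsilon$, any strategy with mean time $t$ and success probability at least $p$ yields $t^*\le(t+1)/p_*$.*

When zooming fails, the agent can still wait for the target to linger at one location.

**Lemma 8.** *If $M>1/(1-\epsilon)$, then $t^*\le(2M)^q$ with $q=1+2(2d+1)\beta/\epsilon^2$.*

## V. Extensions and Generalizations

### A. Other Noise Models

For noise variance $|S|^\gamma\delta\sigma^2$, a model proposed in [1], the critical dimension is $2/\gamma$.

**Theorem 4.** *Fix $0<\gamma\le1$, $\beta$ and $\epsilon$, and let $L\to\infty$.*

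1. *If $\gamma d<2$, then $t^*=\Theta(M^\gamma)$ for every $\beta$.*
2. *If $\gamma d=2$, then $t^*=\Theta(M^\gamma)$ for $\beta\le\beta_0$, and $t^*=\Omega(M^{\gamma+c\beta})$ for $\beta\ge\beta_1$.*
3. *If $\gamma d>2$, then $t^*=\Omega(M^{\gamma+\theta})$ for every $\beta>0$, with $\theta$ as in Lemma 2.*

### B. Hops to Arbitrary Locations

Now let the target be redrawn uniformly from all $M$ locations at rate $\lambda$. Put $\alpha=1/M$ and $w(p)=p(1-p)$, and define

$$U(p)=2\beta\int_\alpha^p\!\!\int_\alpha^y\frac1{w(x)^2}\exp\Big(2\beta\int_x^y\frac{z-\alpha}{w(z)^2}\,dz\Big)dx\,dy .$$

**Theorem 5.** *For every $M\ge2$, $\beta>0$ and $0<\epsilon<1-1/M$, we have $t^*=U(1-\epsilon)$. This value is approached by probing single locations. For fixed $\beta$ and $\epsilon$ it is $\Theta(M^{1+2\beta})$.*

As $\lambda\to0$, $U(1-\epsilon)/\lambda$ tends to the follow-the-leader time, whose optimality for a stationary target is due to [7].

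## VI. Conclusion and Future Work

Whether a random walk can be acquired as quickly as a stationary target depends on the dimension and, in the plane, on the noise level. We have shown that $0<\beta_c<\infty$, but we have not found its value. We have also not shown that $T^*$ is exactly linear for all $\beta<\beta_c$, that the upper limit defining $\kappa$ is a limit, or that tracking fails at the same critical value. The non-adaptive acquisition exponent in the plane remains open as well.

## Appendix

In the lower bounds we may assume $\mathbb E\tau<\infty$. In Appendices A, C and D the stochastic integrands are bounded, so optional stopping applies.

### A. Proof of Lemma 1

Let $G=M(\prod_x\rho(x))^{1/M}\in(0,1]$, and let $\bar s$ be the average of $s$. Itô's formula and (3) give

$$\frac{dG}G=\frac1M\Big(\sum_x\frac{\Delta\rho(x)}{\rho(x)}-\frac12\|s-\bar s\|_2^2\Big)dt+(\bar s-m)\,d\tilde Z. \tag{6}$$

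The sum is nonnegative, since each edge contributes a term $y+1/y-2$ with $y>0$. By (2) and Hölder's inequality, $\|s-\bar s\|_2^2\le M^{1-\gamma}/\beta$. Hence

$$\mathbb EG_\tau\ge1-\frac{\mathbb E\tau}{2\beta M^\gamma}.$$

If $p=\max\rho$, the inequality of arithmetic and geometric means gives $G\le M\big(\frac{1-p}{M-1}\big)^{1-1/M}$. By Jensen's inequality, $\mathbb EG_\tau\le M\big(\frac{\epsilon}{M-1}\big)^{1-1/M}$, which tends to $\epsilon$. ∎

### B. Proof of Lemma 2

Put $H=M^\gamma$, so that $H\ge L^2$. By (4), $k_t\le C/M$ for $t\ge H$. Since $\gamma d>2$, also

$$\int_0^{2H}k_t^\gamma\,dt\le A,$$

with $A$ independent of $L$. Fix $t_0$, put $t_1=t_0+2H$, and take $\mathsf Q$ and $\Lambda$ from (5).

Let $\varsigma\in[t_0,t_1]$ be a $\mathcal G$-stopping time. Under $\mathsf Q$ and given $\mathcal G_\varsigma$, the future of the walk is independent of the future measurement vectors. For a probability vector $\pi$, Hölder's inequality and (2) give

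$$\langle\pi,s^2\rangle\le\|\pi\|_{1/(1-\gamma)}/\beta\le\|\pi\|_\infty^\gamma/\beta .$$

The conditional divergence of $\mathsf Q$ from $\mathsf P$ is therefore

$$\mathbb E_{\mathsf Q}\Big[\ln\frac{\Lambda_\varsigma}{\Lambda_{t_1}}\,\Big|\,\mathcal G_\varsigma\Big]=\frac12\,\mathbb E_{\mathsf Q}\Big[\int_\varsigma^{t_1}s_u(W_u)^2du\,\Big|\,\mathcal G_\varsigma\Big]\le\frac A{2\beta}.$$

Let $p$ and $q$ be the conditional probabilities, under $\mathsf P$ and $\mathsf Q$, that $\Lambda$ reaches $2\Lambda_\varsigma$ by time $t_1$. Since $\Lambda$ is a positive $\mathsf Q$-martingale, $q\le1/2$. Data processing gives

$$(1-q)\ln\frac1{1-p}-\ln2\le\frac A{2\beta},$$

and hence $p\le1-e^{-A/\beta}/4$.

Apply this bound at the successive times when the continuous process $\Lambda$ first reaches $1,2,4,\dots$. With $j=\lfloor\frac12\log_2M\rfloor$, we get

$$\mathsf P\Big(\sup_{[t_0,t_1]}\Lambda\ge2^j\,\Big|\,\mathcal G_{t_0}\Big)\le \exp\big(-je^{-A/\beta}/4\big)\le2M^{-\theta}.$$

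Consequently, every $F\in\mathcal G_{t_1}$ satisfies

$$\mathsf P(F\mid\mathcal G_{t_0})\le\sqrt M\,\mathsf Q(F\mid\mathcal G_{t_0})+2M^{-\theta}. \tag{7}$$

Take $F=\{t_0+H<\tau\le t_1,\ \hat W=W_\tau\}$. Under $\mathsf Q$ and given $\mathcal G_{t_0}$, the agent's actions are independent of the later walk. So $\mathsf Q(F\mid\mathcal G_{t_0})\le C/M$. Since $F\subset\{\tau>t_0\}$, (7) gives

$$\mathsf P(F)\le CM^{-\theta}\,\mathsf P(\tau>t_0). \tag{8}$$

The event $\{\tau\le H,\hat W=W_\tau\}$ has $\mathsf Q$-probability at most $1/M$ when $t_0=0$, because the walk is stationary. By (7) its $\mathsf P$-probability is at most $CM^{-\theta}$. Adding this to (8) for $t_0=0,H,2H,\dots$ yields

$$1-\epsilon\le CM^{-\theta}(2+\mathbb E\tau/H).$$

This is the first claim. For the second, apply (8) to the deterministic time $\tau=t\ge2H$, with $t_0=t-2H$. ∎

### C. Proof of Lemma 3

Note that $d\ge2$. For integer vectors $j\in(-L/2,L/2]^d$, the eigenvalues of $-\Delta$ satisfy

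$$16\|j\|_2^2/L^2\le\omega_j=\sum_{i=1}^d4\sin^2(\pi j_i/L)\le4d .$$

For $f$ of mean zero, with unitary Fourier transform $\hat f$, define

$$\|f\|_\pm^2=\sum_{j\ne0}\omega_j^{\pm1/2}|\hat f_j|^2 .$$

Put $n=2/\gamma$ and $\nu=2n/(n-1)$.

*Step 1: a Sobolev inequality, uniform in $L$.* We claim that

$$\|f\|_\nu\le C\|f\|_+,\qquad\|f\|_-\le C\|f\|_{\nu'} . \tag{9}$$

The second inequality is the dual of the first. Since $n\le d$, it suffices to prove the first for the exponent $\mu=2d/(d-1)\le\nu$. We use the frequency splitting of [19].

Let $\|f\|_+=1$, and let $f_R$ be the part of $f$ with $\sqrt{\omega_j}\le R$. By Cauchy–Schwarz,

$$\|f_R\|_\infty^2\le\frac1M\sum_{0<\|j\|_2\le LR/4}\frac L{4\|j\|_2}\le C_1^2R^{d-1}.$$

For $y>0$, choose $R$ with $C_1R^{(d-1)/2}=y/2$. The number of points where $|f|>y$ is then at most $4y^{-2}\|f-f_R\|_2^2$. Therefore

$$\|f\|_\mu^\mu\le4\mu\sum_{j\ne0}|\hat f_j|^2\int_0^{2C_1\omega_j^{(d-1)/4}}y^{\mu-3}\,dy=C\sum_{j\ne0}\omega_j^{1/2}|\hat f_j|^2=C .$$

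*Step 2: the effect of an arbitrary measurement.* Since $1/\nu'=1/\nu+1/n$, Hölder's inequality gives

$$\|\xi\|_{\nu'}\le\|\rho s\|_{\nu'}+|m|\,\|\rho\|_{\nu'}\le\big(\|\rho\|_\nu+\|\rho\|_{n'}\|\rho\|_{\nu'}\big)\|s\|_n .$$

Both $n'$ and $\nu'$ lie in $[1,\nu]$, and $\|\rho\|_1=1$. Interpolation gives

$$\|\rho\|_{n'}\|\rho\|_{\nu'}\le\|\rho\|_\nu^{\nu'/n+\nu'/\nu}=\|\rho\|_\nu .$$

Also $\|\rho\|_\nu\le\|\phi\|_\nu+M^{-1/\nu'}$, where $2/\nu'=1+\gamma/2$. Both $\phi$ and $\xi$ have mean zero. So (2) and (9) provide a constant $\beta_1$ such that

$$\|\xi\|_-^2\le\frac{\beta_1}\beta\big(\|\phi\|_+^2+M^{-1-\gamma/2}\big). \tag{10}$$

*Step 3: the drift.* In the inner product of $\|\cdot\|_-$, we have $\langle\phi,\Delta\phi\rangle_-=-\|\phi\|_+^2$. For $q\ge2$, Itô's formula bounds the drift of $\|\phi\|_-^q$ by

$$q\|\phi\|_-^{q-2}\Big(-\|\phi\|_+^2+\frac{q-1}2\|\xi\|_-^2\Big).$$

Since $L^2\le M^\gamma$, we have $\|\phi\|_+^2\ge M^{-\gamma}\|\phi\|_-^2$. Put $b=M^{-(2-\gamma)/4}$. For $2\le q\le1+\beta/\beta_1$, inequality (10) shows that the drift is at most

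$$\frac q2M^{-\gamma}\|\phi\|_-^{q-2}\big(b^2-\|\phi\|_-^2\big)\le\frac q2M^{-\gamma}b^q. \tag{11}$$

As $\phi_0=0$, it follows that

$$\mathbb E\|\phi_\tau\|_-^q\le\frac q2M^{-\gamma}b^q\,\mathbb E\tau .$$

On the other hand,

$$\max\rho-1/M\le\|\phi\|_2\le(4d)^{1/4}\|\phi\|_- .$$

Jensen's inequality now gives the bound on $t^*$.

With $q=2$, the left side of (11) gives $\mathbb E\|\phi_t\|_-^2\le b^2$ for all $t$. Hence $\Pi^*\le1/M+(4d)^{1/4}b$. ∎

### D. Proof of Lemma 4

Let $X=\|\phi\|_2^2\le1$ and $\mathcal D=\sum_x(\phi(x+1)-\phi(x))^2$. Since $\phi$ has mean zero, summing the increments of $\phi|\phi|$ gives $\|\phi\|_\infty^2\le2\sqrt{X\mathcal D}$. Also $X\le\|\phi\|_1\|\phi\|_\infty\le2\|\phi\|_\infty$. Together these give Nash's inequality $\mathcal D\ge X^3/64$.

By (3),

$$dX=(-2\mathcal D+\|\xi\|_2^2)\,dt+2\langle\phi,\xi\rangle\,d\tilde Z,\qquad\|\xi\|_2^2\le4/\beta .$$

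For $k>0$, the drift of $e^{k\beta X}$ is thus at most

$$k\beta e^{k\beta X}\big(-X^3/32+4/\beta+8k\big).$$

Take $x_*=(1-\epsilon)^2/4$, $k=x_*^3/512$ and $\beta\ge256/x_*^3$. The drift is nonpositive when $X\ge x_*$, so it never exceeds $k\beta e^{k\beta x_*}$.

For $M\ge4/(1-\epsilon)$ we have $\mathbb EX_\tau\ge(1-\epsilon-1/M)^2\ge2x_*$. By Jensen's inequality,

$$e^{2k\beta x_*}-1\le k\beta e^{k\beta x_*}\,\mathbb E\tau ,$$

which proves the lemma. ∎

### E. Proofs of Lemmas 5 and 6

*Lemma 5.* Condition on $\mathcal G_t$ and put $u=|W_t-x|/r$, so that $V=r^4\max(1,u)^8$. Let $\zeta r$ be the diameter of the target's path during the step. Let $E$ be the event that $\zeta\le1/8$ and every averaged noise term is smaller than $1/2$ in absolute value.

Suppose $E$ occurs and some point is positive. The target then visited the ball around the new centre, and it ends within $r/4+r/8<r/2$ of that centre. Hence $V'\le\max(V/16,r_0^4)$.

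Suppose $E$ occurs and no point is positive. Then $u>2$. Indeed, if $u\le2$, some grid point is within $r/8$ of $W_t$. Its ball contains the target throughout the step, so that point is positive. The new value of $u$ is thus at most $(u+1/8)/2\le17u/32$. Since $17u/32>1$,

$$V'\le16(17/32)^8\,V\le V/8 .$$

In every case, the new radius lies in $[r/2,2r]$, and the new distance to the target is at most $r(u+2+\zeta)$. So $V'\le16(3+\zeta)^8V$. Combining the cases,

$$\mathbb EV'\le V/8+r_0^4+16V\sqrt{\mathbb E(3+\zeta)^{16}\;\mathsf P(E^c)} .$$

Each probed ball has at most $r^d$ locations, so each averaged noise term has variance at most $1/a$. Put $\mu=Nh/r^2=Na\beta r^{\gamma d-2}$.

Over time $v$, a coordinate of the walk lifted to $\mathbb Z^d$ has even cumulants $2v$ and odd cumulants zero. Its sixteenth moment is therefore at most $C(v+v^8)$. Doob's inequality and $r\ge1$ give $\mathbb E\zeta^{16}\le C\mu$ when $\mu\le1$. Thus

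$$\mathsf P(E^c)\le2Ne^{-a/8}+C\mu ,$$

with $C$ depending only on $d$. Choose $a$ large and then $\beta_0$ small, so that the square root term is at most $V/8$. In particular $\mathsf P(E^c)\le1/8$. ∎

*Lemma 6.* All radii between $r_0$ and $r_1$ are admissible. Starting from $(x,r_1)$, run $J=2\log_2(r_1/r_0)$ steps, and abort if the radius reaches $2r_1$.

Let $V_k$ be the potential after $k$ steps, set to zero if an abort occurred earlier. If the target starts within $r_1$ of $x$, Lemma 5 gives

$$\mathbb EV_k\le4^{-k}r_1^4+\tfrac43r_0^4\le3\cdot4^{-k}r_1^4\qquad(k\le J).$$

An abort has probability at most $\sum_{k=1}^J\mathbb EV_k/(2r_1)^4\le1/16$. Since $\mathbb EV_J\le3r_0^4$, completing the run more than $2r_0$ away from the target has probability at most $3/16$.

Put $b=\min(\gamma d,4)$. Step $k+1$ lasts at most $Na\beta r_1^{\gamma d-b}V_k^{b/4}$. By Jensen's inequality, the mean total duration is at most $C\beta r_1^{\gamma d}$. Cut the run off at four times this bound, which adds at most $1/4$ to the failure probability.

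Finally, guess uniformly in the ball of radius $2r_0$ around the last centre. That ball has at most $(5r_0)^d$ locations. ∎

### F. Proofs of Lemmas 7 and 8

Both proofs repeat an attempt until it accepts. Before each attempt, the agent shifts its coordinates by a fresh uniform element of the torus. In the shifted coordinates the target is uniform and independent of earlier attempts, so the attempts are i.i.d. By Wald's identity, the mean total time is the mean duration of one attempt divided by its acceptance probability.

*Lemma 7.* If $\beta<1$, add noise during the test so that $\beta=1$. Probe the guess for time $h$, and accept if the increment of $Y$ is at least $z$. Let $\pi_1$ and $\pi_0$ be the acceptance probabilities when the target is present throughout and absent throughout. Given any path of the target, the acceptance probability is at most $\pi_1$.

A correct acceptance has probability at least $p_*=pe^{-2dh}\pi_1$. A wrong acceptance requires the target either to be absent throughout or to jump. It therefore has probability at most $\pi_0+2dh\,\pi_1$.

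For fixed $h$, we have $\pi_0/\pi_1\to0$ as $z\to\infty$. Choosing $h$ small and then $z$ large makes the last bound at most $\eta p_*$. Repetition gives the final claim. ∎

*Lemma 8.* An attempt probes a single location. Let $p_t$ be its posterior probability given the data of this attempt. End the attempt when $p_t$ leaves $(1/(2M),1-\epsilon)$, and accept at the upper end. The resulting error probability is $\epsilon$.

By (3), $p_t$ has drift at least $-2d\,p_t$ and diffusion coefficient $p_t(1-p_t)/\sqrt\beta$. During the attempt, the drift of $(Mp_t)^q$ is thus at least

$$q(Mp_t)^q\Big(\frac{(q-1)\epsilon^2}{2\beta}-2d\Big)\ge2^{-q}.$$

The process $(Mp_t)^q$ starts at 1 and is below 1 at the lower end. Optional stopping gives

$$2^{-q}\,\mathbb E[\text{duration}]\le M^q\,\mathsf P(\text{accept}),$$

and Wald's identity completes the proof. ∎

### G. Proofs of Theorems 1–4

*Theorem 4.* The lower bounds are Lemmas 1–3. If $\gamma d<2$, or if $\gamma d=2$ and $\beta\le\beta_0$, all radii from some fixed $r_0$ onward are admissible. Take a power of two $r_1\in[L/2,L)$. Then $|W-x|\le r_1$ automatically, and Lemmas 6 and 7 give $t^*=O(M^\gamma)$. ∎

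*Theorem 1.* Part 3 and the two bounds in part 2 follow from Theorem 4. The exponent $\kappa$ is nondecreasing in $\beta$, since the agent can add noise. It is independent of $\epsilon$ by Lemma 7. Hence $\beta_c=\sup\{\beta:\kappa(\beta)=1\}$ has the stated properties. The last sentence of the theorem follows from Lemma 3 and from Lemma 8 with $\epsilon=1/2$.

For part 1, the lower bound is Lemma 1. For the upper bound, fix $0<\eta<\epsilon/5$ and an admissible $r_0$. Take $p_*$ from Lemma 7 with $p=1/(10r_0)$, and choose $n_0$ with $(1-p_*)^{n_0}\le\eta$. Divide the cycle into $K$ arcs whose sizes differ by at most one, where $K$ is a large constant.

First, repeatedly probe a uniformly random arc. Each probe lasts until its own log-likelihood ratio, for "present" against "absent", leaves $(-\eta,b)$, where $b=\ln(K/\eta)$. Select the first arc with an upper exit.

Suppose for now that the target is stationary, and put $v=\beta\lceil L/K\rceil$.

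- The true arc has upper exit probability $\pi\ge1-e^{-\eta}$ and mean probe duration at most $2vb\pi$.
- Every other arc has upper exit probability $e^{-b}\pi$ and mean probe duration at most $2v\eta$.

The selection therefore errs with probability at most $\eta$. For large $K$ and then large $L$, its mean time is at most

$$2v\big(b+K(1+\eta)\big)\le(2+4\eta)\beta L .$$

Cut the selection off at time $3\beta L/\eta$, which adds at most $\eta$ to the error.

In time $O(L)$, the moving target travels $o(L)$ in probability. It thus stays in its initial arc with probability $1-o(1)$. The bounds above carry over, with $o(1)$ added to the error and $o(L)$ to the mean time.

Next, take a power of two $r_1\in[L/K,2L/K)$ and make up to $n_0$ attempts. Each is a descent from the centre of the selected arc, followed by confirmation. Their total duration is at most $n_0(2C\beta L/K+1)\le\eta\beta L$ for large $K$ and $L$. There are three ways to fail.

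- Some attempt starts with the target outside the selected arc. This has probability at most $2\eta+o(1)$.
- All attempts start with the target inside and none accepts. This has probability at most $\eta$.
- A wrong acceptance occurs, all attempts so far having started with the target inside. This has probability at most $\eta p_*\sum_{k\ge0}(1-p_*)^k=\eta$.

Finally, with probability $\epsilon-5\eta$, skip the whole procedure and guess at once. For large $L$ this strategy is $\epsilon$-reliable, with mean time at most $(1-\epsilon+5\eta)(2+5\eta+o(1))\beta L$. Let $\eta\to0$, and note that $\beta L/\lambda=B\sigma^2$. ∎

*Theorem 2.* For $d=1$, we have $\beta=D\sigma^2/\delta$, and Lemmas 4 and 8 apply. For $d=2$, we have $\beta=D\sigma^2$ and $T^*=Bt^*/(DM)$, so Theorem 1 applies.

For $d\ge3$, the product $\beta L^{d-2}$ is constant. For large $L$, the radius $r_0=1$ is admissible, and so is a power of two $r_1\le L$ with $r_1/L$ bounded below. The target starts within $r_1$ of a given centre with probability bounded below. Lemmas 6 and 7 give $t^*=O(\beta M+1)$, that is, $T^*=O(1)$. Lemma 1 gives the matching lower bound. ∎

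*Theorem 3.* Part 2 follows from Lemmas 2 and 3.

For part 1, fix an admissible $r_0$ and run zooming steps forever. Guess uniformly in the ball of radius $3r_0$ around the current centre. Let $\ell=Na\beta r_0^d$ be the shortest possible step duration.

By Lemma 5, $\mathbb EV\le2r_0^4$ at the start of every sufficiently late step. Such a step has mean duration at most $2\ell$. It starts with the target within $2r_0$ of the centre with probability at least $7/8$. The target moves by more than $r_0$ in time $\ell$ with probability at most $1/8$, by the bound on $\mathsf P(E^c)$ in Appendix E. So with probability at least $3/4$, the target stays within $3r_0$ of the centre for the first $\ell$ time units of the step.

For large $n$, the first $n$ steps end by time $9n\ell$ with probability at least $3/4$. Up to that time, the target is thus within $3r_0$ of the centre for an expected duration of at least $(n-o(n))\ell/2$. Hence $\Pi^*\ge(7r_0)^{-d}/18$.

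For part 3, take $h=\sqrt M$ and $t_0=t-h$ in (5). A non-adaptive $s_u$ is independent of the uniform location $W_u$. So the divergence of $\mathsf Q$ from $\mathsf P$ on $\mathcal G_t$ is at most $h/(2\beta M)$. By Pinsker's inequality and (4),

$$\mathsf P(\hat W_t=W_t)\le k_h+\sqrt{h/(4\beta M)}=O(M^{-1/4}).\qquad∎$$

### H. Proof of Theorem 5

In (3) and (6), $\Delta\rho$ is now replaced by $\alpha-\rho$. The function $U$ solves

$$\frac{w^2}{2\beta}U''-(p-\alpha)U'=1,\qquad U(\alpha)=U'(\alpha)=0,$$

and is increasing and convex on $[\alpha,1)$.

Write $\rho^{(p)}=(p,q,\dots,q)$, where $q=(1-p)/(M-1)$. If the first location is probed, a posterior of this form keeps its form, with

$$dp=(\alpha-p)\,dt+\beta^{-1/2}w(p)\,d\tilde Z .$$

So $U(p)$ has drift 1.

*Achievability.* Use the attempts of Lemma 8, with the interval $(\alpha-\eta,1-\epsilon)$. If $\pi$ is the acceptance probability, the mean total time is

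$$U(1-\epsilon)+U(\alpha-\eta)(1-\pi)/\pi .$$

Here $U(\alpha-\eta)=O(\eta^2)$, while $\pi=\Theta(\eta)$ by the scale function of the diffusion. Let $\eta\to0$.

*Converse.* Let $g(p)$ be the value of $G$ at $\rho^{(p)}$. Differentiation gives

$$g'=-g\,(p-\alpha)/w,\qquad g''=-g\,w(\alpha)/w^2 .$$

So $g$ decreases from 1 to 0 on $[\alpha,1)$. Define $\psi$ by $\psi(g(p))=U(p)$. Then $\psi'\le0$. With $\chi=w^2U''=2\beta(1+(p-\alpha)U')$, the chain rule gives

$$(p-\alpha)^2g^2\,\psi''(g)=\chi(p)-\frac{w(\alpha)w(p)}{p-\alpha}\int_\alpha^p\frac{\chi(x)}{w(x)^2}\,dx .$$

The function $\chi$ is nondecreasing. The concave function $w$ lies above its chord $l$ on $[\alpha,p]$, and $\int_\alpha^pl^{-2}=(p-\alpha)/(w(\alpha)w(p))$. Hence $\psi''\ge0$.

The right side above is analytic at $p=\alpha$. It is $O((p-\alpha)^2)$, because $\chi-\chi(\alpha)$ and $w-l$ are of that order on $[\alpha,p]$. Thus $\psi$ is $C^2$ on $(0,1]$.

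Suppose $G(\rho)=g(p)$ with $p>\alpha$. We claim that

$$\max\rho\le p,\qquad\sum_xf(\rho(x))\ge\sum_xf(\rho^{(p)}(x))\quad\text{for }f(y)=1/y\text{ and }f(y)=-y^2 . \tag{12}$$

The first inequality follows from $G(\rho)\le g(\max\rho)$. The other two are equal-variable inequalities [20], which we prove by interpolation.

Choose $F(y)=f(y)-c_0-c_1y-c_2\ln y$ with $F(q)=F'(q)=F(p)=0$. Then $F'$ also vanishes at some point of $(q,p)$. For $f(y)=1/y$, the function $y^2F'$ is a quadratic with constant term $-1$. For $f(y)=-y^2$, the function $yF'$ is a quadratic with leading coefficient $-2$.

In both cases $F'$ has the sign pattern $-,+,-$, so $F\ge0$ on $(0,p]$. Summing over coordinates proves (12), since $\rho$ and $\rho^{(p)}$ have the same sum and the same product.

By (6), the drift of $\psi(G)$ is

$$\alpha G\psi'\sum_x\Big(\frac\alpha{\rho(x)}-1\Big)-\frac\alpha2G\psi'\|s-\bar s\|_2^2+\frac12G^2\psi''\langle\rho-\alpha,s-\bar s\rangle^2 .$$

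Every nonempty probe has $\|s-\bar s\|_2^2=(1-|S|/M)/\beta\le(1-\alpha)/\beta$. By (12) and Cauchy–Schwarz, each of the three terms is at most its value when $\rho=\rho^{(p)}$ and the first location is probed. The drift is therefore at most 1, also at $p=\alpha$ by continuity.

Localization, Fatou's lemma and Jensen's inequality give

$$\mathbb E\tau\ge\mathbb E\psi(G_\tau)\ge\mathbb E\,U(\max\rho_\tau)\ge U(1-\epsilon).$$

*Growth rate.* Uniformly in $M$ and $\alpha\le x\le y\le1-\epsilon$,

$$\int_x^y\frac{z-\alpha}{w(z)^2}\,dz=\ln(y/x)+O(1).$$

So $U(1-\epsilon)$ has the order of $\iint x^{-2-2\beta}y^{2\beta}\,dx\,dy$ over this range, which is $M^{1+2\beta}$. ∎

## References

[1] A. Lalitha, N. Ronquillo, and T. Javidi, "Improved target acquisition rates with feedback codes," arXiv:1712.05865.

[2] Y. Kaspi, O. Shayevitz, and T. Javidi, "Searching with measurement dependent noise," arXiv:1611.08959.

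[3] S.-E. Chiu and T. Javidi, "Low complexity sequential search with size-dependent measurement noise," arXiv:2005.07814.

[4] E. C. Posner and H. Rumsey, "Continuous sequential decision in the presence of a finite number of hypotheses," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[5] K. Sh. Zigangirov, "On a problem in optimal scanning," *Theory Probab. Appl.*, vol. 11, 1966.

[6] P. A. Ernst, L. C. G. Rogers, and Q. Zhou, "When is it best to follow the leader?" *Stochastic Process. Appl.*, vol. 130, 2020.

[7] "Yes, follow the leader! On optimal Gaussian scanning," arXiv:2612.45534.

[8] R. M. Castro, "Adaptive sensing performance lower bounds for sparse signal detection and support estimation," *Bernoulli*, vol. 20, 2014.

[9] M. L. Malloy and R. D. Nowak, "Near-optimal compressive binary search," arXiv:1203.1804.

[10] L. Zhou and A. Hero, "Resolution limits of non-adaptive 20 questions search for a moving target," *IEEE Trans. Inf. Theory*, 2023.

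[11] N. Ronquillo and T. Javidi, "Active beam tracking under stochastic mobility," *Proc. IEEE ICC*, 2021.

[12] G. E. Newstadt, D. L. Wei, and A. O. Hero, "Resource-constrained adaptive search and tracking for sparse dynamic targets," arXiv:1404.2201.

[13] R. M. Castro and E. Tánczos, "Are there needles in a moving haystack? Adaptive sensing for detection of dynamically evolving signals," *Bernoulli*, vol. 25, 2019.

[14] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, vol. 23, 1994.

[15] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Automat. Control*, vol. 45, 2000.

[16] N. Kazamaki, *Continuous Exponential Martingales and BMO*. Springer, 1994.

[17] E. Bolthausen, "A note on the diffusion of directed polymers in a random environment," *Comm. Math. Phys.*, vol. 123, 1989.

[18] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed. Springer, 2001.

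[19] J.-Y. Chemin and C.-J. Xu, "Inclusions de Sobolev en calcul de Weyl–Hörmander et champs de vecteurs sous-elliptiques," *Ann. Sci. École Norm. Sup.*, vol. 30, 1997.

[20] V. Cîrtoaje, "The equal variable method," *J. Inequal. Pure Appl. Math.*, vol. 8, 2007.
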